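# Essential Singularities and the Size of Fully Complex Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

Kim and Adalı (2003) stated density theorems for multilayer perceptrons (MLPs) with holomorphic activation functions and suggested that an essential singularity should make them especially efficient. We prove a precise form of this suggestion, counting hidden neurons and leaving the weights unrestricted. With $\tanh z$ or $\tan z$, four hidden layers and $4n\lceil\log_2(1/\varepsilon)\rceil+3$ neurons approximate every 1-Lipschitz function on the unit cube of $\mathbb C^n$ within $\varepsilon$ in $L^p$, for each $1\le p<2$. With any activation function that has an isolated essential singularity, possibly at infinity, $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ neurons suffice outside a set of fixed small measure. On the real cube, such functions give uniform approximation with $O(\log\frac1\varepsilon)$ neurons, and with $O(\log\log\frac1\varepsilon)$ neurons for an analytic target. Rational activation functions and the inverse circular and hyperbolic functions of Kim and Adalı need a power of $1/\varepsilon$ for the Lipschitz class, at any depth. Finally, for $\tan z$, $\tanh z$, $\sin z$, $\sinh z$, $e^z$, and $e^{1/z}$, a $C^1$ function on the complex cube that is a limit in measure of MLPs of bounded size must be holomorphic.

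## 1 Introduction

By Liouville's theorem, a nonconstant activation function on $\mathbb C$ cannot be both bounded and holomorphic. Kim and Adalı (2003) kept holomorphy and studied the resulting *fully complex* MLP for nine elementary transcendental functions (ETFs). They stated three density theorems: in the uniform norm, in $L^1$, and near a singularity. None bounds the number of neurons. On the basis of Picard's theorem, they expected essential singularities to be the most efficient kind, and they left this question for further research.

The density statements need qualification. Voigtlaender (2023) showed that a single hidden layer is not uniformly universal on a complex disc if the activation function has only isolated singularities. One must therefore either weaken the norm or restrict the inputs, for example to the real cube. The published rates that we know for nonholomorphic targets on a complex cube apply to none of the nine ETFs.

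In this letter we treat both the complex and the real cube. We show that an essential singularity, under a mild condition, reduces the number of neurons from a power of $1/\varepsilon$ to about $\log(1/\varepsilon)$. This decides between polynomial and superpolynomial convergence for all nine ETFs and for every activation function that is holomorphic off a finite set. For the circular and hyperbolic ETFs we also prove that no nonholomorphic $C^1$ target can be approximated arbitrarily well with a bounded number of neurons.

These results concern expressive power. The weights we use are very large and are not chosen continuously in the target, and we make no claim about training.

Section 2 reviews complex-valued MLPs and fixes the model. Section 3 classifies the activation functions and states the theorems. Section 4 gives examples, and section 5 lists what remains open. The proofs are in the appendix.

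## 2 Complex-Valued MLPs

**2.1 Earlier Results.** Voigtlaender (2023) considered locally bounded activation functions whose set of discontinuities has null closure. One hidden layer is uniformly universal exactly when the function is not almost everywhere equal to a polyharmonic one. Thus $\arcsin z$, $\arccos z$, and $\operatorname{arcsinh}z$ are universal, because of their branch cuts. Geuchen, Jahn, and Matt (2023) gave a counterpart for deep narrow networks. Park and Wojtowytsch (2022) showed that networks with a nonpolynomial entire activation function have the same closure as the polynomials.

The closest quantitative result is due to Geuchen and Voigtlaender (2023), who extended work of Caragea, Lee, Maly, Pfander, and Voigtlaender (2022). If the activation function is smooth and not polyharmonic on some open set, then $W$ neurons approximate $C^k$ functions on the complex cube with uniform error $O(W^{-k/2n})$. This order is optimal when the weights depend continuously on the target. Without that restriction, they leave open how the best rate depends on the activation function. An ETF is holomorphic wherever it is smooth, so it does not meet their hypothesis.

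**2.2 Fully Complex Activation Functions.** The nine ETFs are $\tan z$, $\sin z$, $\tanh z$, $\sinh z$, and the five inverse functions
$$\arctan z,\quad\arcsin z,\quad\arccos z,\quad\operatorname{arctanh}z,\quad\operatorname{arcsinh}z.$$
For the inverse functions we take the principal branches on the cut planes.

**Definition 1.** *Fully complex MLP. Let $\sigma$ be holomorphic on an open set $U\subset\mathbb C$. An MLP is a scalar function*
$$F=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0, \tag{2.1}$$
*where the $A_j$ are complex affine maps and $\sigma$ acts componentwise. Its size is the total number of hidden neurons. It is defined at $z\in\mathbb C^n$ if the input of every neuron at $z$ lies in $U$.*

For $\tan z$ and $\tanh z$, an MLP that is defined somewhere is defined almost everywhere. Indeed, each neuron removes a proper analytic subset from the connected open set on which the preceding neurons are defined.

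We write $I_n=[0,1]^n$ and $K_n=I_n+iI_n$, each with its Lebesgue probability measure. Distances are taken in the maximum norm of the real coordinates, and $\omega_f$ is the corresponding modulus of continuity of $f$.

## 3 Approximation Rates of Fully Complex MLP

**3.1 Background.** With real weights, networks using $\tanh x$ have polynomially bounded Vapnik-Chervonenkis (VC) dimension (Karpinski & Macintyre, 1997). Their worst-case error on Lipschitz functions therefore decays only polynomially.

Faster rates are known for other real activation functions. Maiorov and Pinkus (1999) constructed one for which a fixed size suffices. Yarotsky and Zhevnerchuk (2020) obtained root-exponential rates by combining the sine with the ReLU. Shen, Yang, and Zhang (2021) obtained exponential rates with floor, exponential, and step functions. Yarotsky (2021) reached a fixed size with the pair $\sin x$, $\arcsin x$. In the other direction, Yarotsky (2023) ruled out a fixed size for networks with only one layer of functions such as $\sin x$ or $\tanh x$.

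Theorems 1 and 2 use the scheme of Shen et al. (2021) and Yarotsky (2021): find the grid cell containing the input, then read a value from a table. Storing the table by Kronecker's theorem is taken from Yarotsky (2021). The new difficulty is that the cell depends on $\operatorname{Re}z$ and $\operatorname{Im}z$, while we have a single prescribed activation function that is holomorphic.

**3.2 Classification of Activation Functions.** Let $\widehat{\mathbb C}$ be the Riemann sphere.

**Definition 2.** *Essential type. An activation function is of essential type if, on a deleted neighborhood of some $c\in\widehat{\mathbb C}$, it is meromorphic, omits a value of $\widehat{\mathbb C}$, and has no limit in $\widehat{\mathbb C}$ at $c$. The set $U$ is understood to contain this deleted neighborhood except for the poles.*

*3.2.1 Essential Class.* A function with an isolated essential singularity omits $\infty$ near it and so is of essential type. This covers $e^{1/z}$ and every transcendental entire function, including $\sin z$ and $\sinh z$. The functions $\tan z$ and $\tanh z$ are of essential type at $c=\infty$, since they omit $i$ and $1$, respectively.

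*3.2.2 Rational and Inverse Class.* This class consists of the rational functions and the five inverse ETFs. A function holomorphic off a finite set is either rational or of essential type. The two classes therefore cover all such functions as well as all nine ETFs.

**3.3 Approximation Theorems.** We begin with the complex cube.

**Definition 3.** *Step function. For $m\ge1$, divide $K_n$ into $2^{2nm}$ equal cubes of side $2^{-m}$, called cells. A step function of level $m$ is a complex function that is constant on the interior of each cell.*

**Theorem 1.** *Let $\sigma$ be $\tan z$ or $\tanh z$, and let $1\le p<2$. Every step function of level $m$ is a limit in $L^p(K_n)$ of MLPs with four hidden layers, of widths $2nm$, $2nm$, $1$, and $2$. Hence, for every $f\in C(K_n)$,*
$$\inf_F\|F-f\|_{L^p(K_n)}\le\omega_f(2^{-m-1}), \tag{3.1}$$
*where $F$ ranges over MLPs of size $4nm+3$. For $p\ge2$, every $L^p(K_n)$ limit of MLPs, of whatever sizes, agrees almost everywhere with a function holomorphic in the interior of $K_n$.*

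The next theorem uses nothing about the activation function except its singularity.

**Theorem 2.** *Let $\sigma$ be of essential type, let $0<\delta<1$, and put $T=\lceil\log_2(4nm/\delta)\rceil$. For every step function $g$ of level $m$ and every $\varepsilon>0$, there is an MLP $F$, defined on all of $K_n$ and of size at most $2nm(5T+2)+5$, such that $|F-g|<\varepsilon$ outside a set of measure at most $\delta$.*

The first theorem of Kim and Adalı is formulated on $[0,1]^n$. There, no exceptional set is needed, and the size depends only logarithmically on the polynomial degree that the target requires.

**Theorem 3.** *Let $\sigma$ be of essential type, $D\ge2$, and $0<\varepsilon<1$. Let $P$ be a polynomial of degree at most $D$ in each variable, with $|P|\le1$ on $I_n$. Some MLP defined on $I_n$, of size at most*
$$C_n\log\bigl(D+\log(1/\varepsilon)\bigr), \tag{3.2}$$
*approximates $P$ within $\varepsilon$ uniformly on $I_n$. The constant depends only on $n$.*

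*Consequently, size $O_n(m)$ gives uniform error at most $2\omega_f(2^{-m})+2^{-m}\|f\|_\infty$ for every $f\in C(I_n)$. If $f$ is holomorphic near $I_n$, size $O_f(\log\log(1/\varepsilon))$ gives uniform error $\varepsilon$ as $\varepsilon\to0$.*

For comparison, the usual bounds for analytic targets are powers of $\log(1/\varepsilon)$ (E & Wang, 2018). Huang and Zhang (2026) study doubly exponential convergence in a different compositional scheme.

The second class of activation functions admits no such rates.

**Theorem 4.** *Let $\sigma$ be rational or one of the five inverse ETFs. Suppose that every 1-Lipschitz function on $K_n$ is approximated within $\varepsilon$, on a set of measure at least $15/16$, by an MLP of size at most $W$ that is defined on that set. Then $W\ge c\,\varepsilon^{-n/3}$ for all sufficiently small $\varepsilon$, where $c>0$ depends only on $n$ and $\sigma$. The same holds on $I_n$ with $\varepsilon^{-n/6}$ in place of $\varepsilon^{-n/3}$.*

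Theorems 1 and 2 show that limits in measure of fully complex MLPs need not satisfy the Cauchy-Riemann equations. The last theorem shows that, for the elementary activation functions, a bound on the size alone restores these equations.

**Theorem 5.** *Let $\sigma$ be $\tan z$, $\tanh z$, $\sin z$, $\sinh z$, $e^z$, or $e^{1/z}$. If $f\in C^1(K_n)$ is the limit in measure of a sequence of MLPs of bounded size, with arbitrary weights, then $f$ is holomorphic in the interior of $K_n$.*

## 4 Examples

**4.1 Complex Conjugation.** Since $\tan y=-i\tanh(iy)$, the function
$$\frac{1-i}{2}-\sum_{j=1}^m2^{-j-1}\Bigl[\tanh\bigl(M\tan(2^{j-1}\pi z)\bigr)-i\tanh\bigl(M\tan(-2^{j-1}\pi iz)\bigr)\Bigr] \tag{4.1}$$
is an MLP of size $4m$ with activation function $\tanh z$. By equation A.1 below, it converges in each open cell, as $M\to\infty$, to the conjugate of the center of the cell. Thus 80 neurons approximate $\bar z$ within $10^{-6}$ outside an arbitrarily small part of $K_1$. The gain $M$ in this formula has to be doubly exponential in $m$. By theorem 5, no fixed size reaches every accuracy, although $\bar z$ agrees with a complex affine function on each straight line.

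**4.2 Comparison of Activation Functions.** Table 1 collects the bounds. The three ETFs that Voigtlaender (2023) proved uniformly universal all fall in the slow row.

Table 1: Size Needed for Error $\varepsilon$ on All 1-Lipschitz Functions, for Fixed $n$.

| Activation function | On $15/16$ of $K_n$ | Uniformly on $I_n$ |
|---|---|---|
| $\tan z$, $\tanh z$ | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| $\sin z$, $\sinh z$, $e^{1/z}$ | $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| The five inverse ETFs | at least $c\,\varepsilon^{-n/3}$ | at least $c\,\varepsilon^{-n/6}$ |

## 5 Summary

Among the nine ETFs and the functions holomorphic off a finite set, those of essential type are exactly the ones for which polylogarithmically many neurons approximate all 1-Lipschitz functions. This holds on the complex cube outside a set of small measure, and on the real cube uniformly. For $\tan z$ and $\tanh z$ it also holds in $L^p(K_n)$, precisely for $p<2$.

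We have not determined the optimal size. For $\bar z$ and the activation function $\tanh z$, the upper bound is $O(\log(1/\varepsilon))$, while theorem 5 shows only that the size tends to infinity. We also do not know whether theorem 1 needs four hidden layers, or whether the factor $T$ in theorem 2 can be replaced by an additive term.

## Appendix

We use Kronecker's theorem in the following form. If the real numbers $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$, then the line $\{(\omega t_1,\dots,\omega t_N):\omega\in\mathbb R\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^N$.

**Proof of Theorem 1.** The functions $\tan$ and $\tanh$ generate the same MLPs, so we may use both. Let $\ell_1,\dots,\ell_{2n}$ be the linear forms $z_1,-iz_1,\dots,z_n,-iz_n$. The numbers $x_l=\operatorname{Re}\ell_l(z)$ are the real coordinates of $z$. For $1\le j\le m$, let $d_{lj}$ be the $j$th binary digit of $x_l$. In an open cell, $\sin(2^j\pi x_l)$ is nonzero and has sign $1-2d_{lj}$. Number the cells by
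$$k=1+\sum_{l,j}2^{(l-1)m+j-1}d_{lj},$$
and let $g_k$ be the value of the step function $g$ on cell $k$.

The first layer computes $u_{lj}=\tan(2^{j-1}\pi\ell_l)$, and the second computes $\tanh(Mu_{lj})$. For real $\alpha$ and $\beta$,
$$\operatorname{Re}\tan(\alpha+i\beta)=\frac{\sin2\alpha}{\cos2\alpha+\cosh2\beta}. \tag{A.1}$$
Hence $\tanh(Mu_{lj})\to1-2d_{lj}$ in every open cell as $M\to\infty$. An affine combination $k_M$ of the second layer therefore converges there to the cell number. The third layer is $y_M=\tanh k_M$.

The numbers $t_k=\tanh k$ are linearly independent over $\mathbb Q$. Indeed, they are the values of $(X^k-1)/(X^k+1)$ at the transcendental number $X=e^2$, and the $k$th of these rational functions has a pole at $e^{i\pi/k}$ that no earlier one has.

Given $\varepsilon>0$, Kronecker's theorem provides real $\omega_1,\omega_2$ such that
$$\Psi(y,b)=\tan(\omega_1y+b)+i\tan(\omega_2y+b)$$
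is holomorphic near each $(t_k,0)$ and $|\Psi(t_k,0)-g_k|<\varepsilon$. Choose $r>0$ such that $|\Psi(y,b)-g_k|<\varepsilon$, with both terms of $\Psi$ finite, whenever $|y-t_k|<r$ and $|b|<r$. The MLP $\Psi(y_M,b)$ has the required widths, and for large $M$ it is defined almost everywhere.

It remains to control the poles. Put
$$J_M(z)=\frac1{\pi r^2}\int_{|b|<r}|\Psi(y_M(z),b)-g(z)|^p\,dA(b).$$
We have $|\tan w|\le C+C/\operatorname{dist}(w,\pi/2+\pi\mathbb Z)$. Since $p<2$, it follows that $J_M(z)$ is bounded independently of $M$ and $z$. Also, $\limsup_MJ_M\le\varepsilon^p$ almost everywhere. By Fatou's lemma, $\int J_M<(2\varepsilon)^p$ for large $M$. By Fubini's theorem, some $b$ then gives $\|\Psi(y_M,b)-g\|_{L^p}<2\varepsilon$. Taking $g_k$ to be the value of $f$ at the center of cell $k$ proves equation 3.1.

For $p\ge2$ we use the fact that a locally square integrable function, holomorphic off a proper analytic subset, extends holomorphically across it (Demailly, 2012, chap. VIII). The domain of an MLP is obtained by removing one such subset per neuron. Restoring these subsets in reverse order shows that an MLP in $L^2(K_n)$ extends holomorphically to the interior. Holomorphy is preserved by $L^2$ limits. ∎

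The first lemma says that a single neuron of essential type can imitate the exponential. It is a form of the classical Wiman-Valiron approximation, and the proof follows the method of Macintyre (1938).

**Lemma 1.** *If $\sigma$ is of essential type, there are affine maps $A_j,A_j'$ such that $A_j'\circ\sigma\circ A_j\to\exp$ locally uniformly on $\mathbb C$.*

*Proof.* Let $v$ be the omitted value. Put $g=\sigma$ if $v=\infty$, and $g=1/(\sigma-v)$ otherwise. Then $g$ has an isolated essential singularity at $c$. Put $z(w)=e^w$ if $c=\infty$, and $z(w)=c+e^{-w}$ otherwise. By the three circles theorem,
$$B(s)=\max_{\operatorname{Re}w=s}\log|g(z(w))|$$
is convex for large $s$. Its right derivative $b(s)$ tends to infinity, since otherwise $g$ would have at most a pole.

For each $j\ge1$ there are arbitrarily large $s$ with
$$b\bigl(s+2j/b(s)\bigr)\le(1+j^{-2})\,b(s).$$
If not, $b$ would grow geometrically along the iteration $s\mapsto s+2j/b(s)$. The iterates would then be bounded, although $b$ is locally bounded.

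Choose such an $s$ with $b_j=b(s)\ge j$. Let $w_j$ attain the maximum defining $B(s+j/b_j)$. On $[s,s+2j/b_j]$, the slopes of $B$ lie between $b_j$ and $(1+j^{-2})b_j$. Hence
$$G_j(y)=e^{-y}\,\frac{g(z(w_j+y/b_j))}{g(z(w_j))}$$
satisfies $|G_j(y)|\le e^{1/j}$ for $|y|<j$, and $G_j(0)=1$. Cauchy's estimates give $G_j\to1$ locally uniformly.

Now replace $y$ by $b_j\log(1+y/b_j)$ if $c=\infty$, and by $-b_j\log(1-y/b_j)$ otherwise. These substitutions tend to the identity and make the argument of $g$ affine in $y$. This proves the lemma for $v=\infty$. For finite $v$, take reciprocals and replace $y$ by $-y$. ∎

**Definition 4.** *Circuit. A circuit is a finite succession of stages. Each stage applies identity, exponential, or two-factor product gates to affine combinations of the outputs of the preceding stage. The output is an affine combination of the last stage.*

**Lemma 2.** *Let $\sigma$ be of essential type. On any compact set, a circuit is a uniform limit of MLPs that are defined on that set and use one neuron per identity or exponential gate and three per product gate.*

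*Proof.* Choose $a$ with $\sigma'(a)\sigma''(a)\ne0$. As $h\to0$,
$$\frac{\sigma(a+hy)-\sigma(a)}{h\sigma'(a)}\to y,\qquad
\frac{\sigma(a+hy+hy')-\sigma(a+hy)-\sigma(a+hy')+\sigma(a)}{h^2\sigma''(a)}\to yy'$$
locally uniformly. Lemma 1 supplies the exponential gate. Locally uniform convergence is preserved by composition. ∎

**Proof of Theorem 2.** Keep the notation of the proof of theorem 1. For each pair $(l,j)$, two exponential gates compute
$$y_0=\exp\bigl(iM\exp(i2^j\pi\ell_l)\bigr).$$
The real part of the outer exponent has the sign of $-\sin(2^j\pi x_l)$. As $M\to\infty$, therefore, $y_0\to0$ in the open cells with $d_{lj}=0$, and $y_0\to\infty$ in those with $d_{lj}=1$.

We turn the value $\infty$ into $1$ by a random iteration. Let $\alpha_0,\dots,\alpha_{T-1}$ be independent and uniform on the unit circle, and set
$$y_{t+1}=1-(1-y_t)e^{-\alpha_ty_t}. \tag{A.2}$$
This is a Markov chain that fixes $0$ and $1$, and its transition law depends weakly continuously on $y_t\in\mathbb C$. We have
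$$|y_{t+1}-1|=|1-y_t|\,e^{-|y_t|\cos\vartheta},$$
where $\vartheta$ is a uniform angle. As $y_t\to\infty$, the transition law thus tends to the law with mass $1/2$ at each of $1$ and $\infty$.

The transition kernel therefore extends to a weakly continuous kernel on $\widehat{\mathbb C}$, and its iterates are also weakly continuous. Fix $z$ in an open cell and let $M\to\infty$. If $d_{lj}=0$, then $y_T\to0$. If $d_{lj}=1$, the law of $y_T$ tends to the law with mass $1-2^{-T}$ at $1$ and mass $2^{-T}$ at $\infty$.

Let $\tilde k$ be the formula for the cell number, with each digit replaced by its $y_T$. Put $B=\max_k|g_k|$. The numbers $e^k$ are linearly independent over $\mathbb Q$, so there are real $\omega_1,\omega_2$ such that
$$G=B\sin(\omega_1e^{\tilde k})+iB\sin(\omega_2e^{\tilde k})$$
is within $\varepsilon/2$ of $g_k$ whenever $\tilde k$ is sufficiently close to $k$. By a union bound, for almost every $z$,
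$$\liminf_{M\to\infty}\Pr\bigl(|G(z)-g(z)|<\varepsilon/2\bigr)\ge1-2nm\,2^{-T}\ge1-\delta/2.$$
By the theorems of Fatou and Fubini, some choice of $M$ and of the $\alpha_t$ gives $|G-g|<\varepsilon/2$ on a set of measure at least $1-\delta$.

Apply lemma 2 on $K_n$ with error $\varepsilon/2$. Each step of equation A.2 takes one gate of each kind, or five neurons. Computing $G$ from $\tilde k$ takes five exponential gates. The total is $2nm(5T+2)+5$. ∎

The next proof combines three known devices:

- Iterated sine maps correct rounding errors in analog computation (Graça, Campagnolo, & Buescu, 2008).
- A fixed integer polynomial can be evaluated by a few divisions with remainder. This idea is due to Bshouty (see Lürwer-Brüggemeier & Ziegler, 2008).
- Diagonally shifted grids go back to Kolmogorov (1957).

**Proof of Theorem 3.** Treating real and imaginary parts separately, we may assume that $P$ is real. Put $L=D+\log(1/\varepsilon)$. Call a quantity *moderate* if its modulus is at most $\exp(L^C)$, where $C$ depends only on $n$. The coefficients of $P$ are moderate, by Chebyshev's growth estimate in each variable and Cauchy's inequalities.

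We work with a tolerance $\eta$ whose reciprocal is moderate. It is chosen last, and none of the other moderate bounds depends on it. By lemma 2, it suffices to build a circuit with $O_n(\log L)$ stages of $O_n(1)$ gates each.

*Step 1: Rounding.* Put $\gamma=1/(6n+6)$ and $\varrho(y)=y-\sin(2\pi y)/2\pi$. This map is odd and nondecreasing, commutes with integer translations, and fixes the half-integers. For $0<t<1/2$, we have $0<\varrho(t)<\min(t,7t^3)$. A bounded number of iterations brings $1/2-\gamma$ below $1/7$, and each further iteration at least squares it. An iterate $R$ of order $O_n(\log L)$ thus satisfies
$$|R(y)-k|\le\eta\quad\text{if }k\in\mathbb Z\text{ and }|y-k|\le\tfrac12-\gamma. \tag{A.3}$$
Moreover, $|R(y)-y|\le1/2$ for all real $y$.

*Step 2: Evaluation on a grid.* Fix $\theta\in\{0,\frac1{n+1},\dots,\frac n{n+1}\}$. For $x\in I_n$, let $k_i\in\{0,\dots,N+1\}$ be an integer nearest to $Nx_i+\theta$. Take first $N$ and then $M$ to be sufficiently large moderate integers. Rounding the coefficients of $MP((k-\theta\mathbf 1)/N)$, as a polynomial in $k$, gives an integer polynomial $A$ with moderate coefficients and
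$$|A(k)/M-P(x)|\le\varepsilon/2.$$

Choose moderate integers $Z_n,\dots,Z_1\ge2N+4$, in this order, such that
$$A_i=A(k_1,\dots,k_i,Z_{i+1},\dots,Z_n)$$
satisfies $|A_i|\le Z_i/8$ for $1\le i\le n$ and all $k$ in the stated range. Then $A_0$ is a constant, $A_n=A(k)$, and $Z_i-k_i$ divides $A_{i-1}-A_i$. Consequently,
$$A_i=A_{i-1}-(Z_i-k_i)\,q_i, \tag{A.4}$$
where $q_i$ is an integer within $1/4$ of $A_{i-1}/(Z_i-k_i)$.

The circuit runs recursion A.4 with three replacements. It replaces $k_i$ by $\tilde k_i=R(Nx_i+\theta)$. It obtains $q_i$ by applying $R$ to the computed quotient. It replaces the reciprocal by
$$Z_i^{-1}\prod_{j=0}^{J-1}\bigl(1+(\tilde k_i/Z_i)^{2^j}\bigr).$$
Since $|\tilde k_i/Z_i|\le1/2$, this product is within $\eta$ of $1/(Z_i-\tilde k_i)$ for some $J=O_n(\log L)$. It is computed by repeated squaring. Let $P_\theta(x)$ be the final result divided by $M$. It is moderate for every $x\in I_n$.

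Call $x$ *good* for $\theta$ if every $Nx_i+\theta$ has distance at least $\gamma$ from $\mathbb Z+\frac12$. Then $|\tilde k_i-k_i|\le\eta$. If the error in $A_{i-1}$ is a moderate multiple of $\eta$, so is the error in the quotient. For small enough $\eta$, the computed quotient is within $1/3$ of $q_i$, so equation A.3 applies. The error in $A_i$ is then again a moderate multiple of $\eta$. Hence $|P_\theta(x)-P(x)|\le3\varepsilon/4$ at good points.

*Step 3: Blending the grids.* The function
$$h(y)=1-R(y+2\gamma)+R(y-2\gamma)$$
takes values in $[0,1]$. By equation A.3, it is at most $2\eta$ at distance less than $\gamma$ from $\mathbb Z+\frac12$, and at least $1-2\eta$ at distance at least $3\gamma$.

Put $h_\theta(x)=\prod_ih(Nx_i+\theta)$. If $x$ is not good for $\theta$, then $h_\theta(x)\le2\eta$. For each coordinate, at most one of the $n+1$ shifts gives a distance less than $3\gamma$. So $h_\theta(x)\ge1-2n\eta$ for some $\theta$. The output of the circuit is
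$$\sum_\theta P_\theta\,h_\theta\prod_{\theta'<\theta}(1-h_{\theta'}).$$
The weights are nonnegative, and their sum lies in $[1-2n\eta,1]$. The error is thus at most $3\varepsilon/4$ plus a moderate multiple of $\eta$. Choosing $\eta$ small enough proves equation 3.2.

For continuous $f$, the tensor Bernstein polynomial of degree $n4^m$ is bounded by $\|f\|_\infty$ and has error at most $2\omega_f(2^{-m})$. For $f$ holomorphic near $I_n$, the Chebyshev series converges geometrically, so degree $O_f(\log(1/\varepsilon))$ suffices. The two consequences follow. ∎

**Proof of Theorem 4.** We use the VC method for lower bounds, as in Yarotsky (2017), together with the following bound of Karpinski and Macintyre (1997). Let $h(w,y)$, with parameters $w\in\mathbb R^l$, be Pfaffian on the whole space, with a chain of length $q\ge1$ and all degrees at most $\Delta\ge2$. Then the sets $\{y:h(w,y)>0\}$ have VC dimension $O(l^2q^2+lq\log(l\Delta))$.

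*Step 1: Smoothing.* We have $1/z=\bar z/|z|^2$, and off $(-\infty,0]$,
$$\sqrt z=\frac{z+|z|}{\sqrt{2(|z|+\operatorname{Re}z)}},\qquad
\operatorname{Log}z=\log|z|+2i\arctan\frac{\operatorname{Im}z}{|z|+\operatorname{Re}z}.$$
Up to affine changes of input and output, each inverse ETF is either $\operatorname{Log}(z+\sqrt{1+z^2})$ or $\operatorname{Log}(1+z)-\operatorname{Log}(1-z)$. Thus $\sigma$ is computed on its domain by a fixed number of real operations. These are sums, products, $\arctan y$, and the functions $1/y$, $\sqrt y$, and $\log y$ at positive arguments.

In the last three, replace $y$ by $(y^2+\eta^2)^{1/2}$. Each operation becomes Pfaffian on $\mathbb R$, with complexity independent of $\eta>0$. The smoothed network is defined everywhere. As $\eta\to0$, it converges to the original network wherever that is defined.

All MLPs of size at most $W$ belong to one architecture, in which each neuron receives the inputs and all earlier neurons. For the real part of its smoothed output, $l=O(W^2)$, $q=O(W)$, and $\Delta\le2^{O(W)}$. The VC dimension is therefore $O(W^6)$, uniformly in $\eta$.

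*Step 2: Counting signs.* Let $d$ be the real dimension of the cube. Divide it into $N=S^d$ equal cubes, where $S=\lfloor1/(8d\varepsilon)\rfloor$. The *core* of a small cube consists of its points at distance at least $1/(4dS)$ from its boundary, and it has at least half of its volume. For $e\in\{\pm1\}^N$, let $f_e$ equal, on cube $k$, the distance to the boundary of that cube times $e_k$. This function is 1-Lipschitz, and $|f_e|\ge2\varepsilon$ on the cores. Let $F_e$ be its approximating MLP.

Take one point in each core, at a common uniformly random offset. For each $e$, the expected number of these points in the exceptional set of $F_e$ is at most $N/8$. For some offset, at least half of the vectors $e$ therefore have at most $N/4$ exceptional points. At the other points, $e_k\operatorname{Re}F_e>0$. These finitely many inequalities survive smoothing with one sufficiently small $\eta$.

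By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^N\exp(-N/8)$ elements. The smoothed networks thus realize at least $\frac12\exp(N/8)$ sign vectors on $N$ points. By Sauer's lemma, their VC dimension is at least a constant times $N$, once $N$ is large. Hence $N=O(W^6)$, which gives $W\ge c\,\varepsilon^{-d/6}$. ∎

Theorem 5 needs two further lemmas. Sequences are indexed by $\nu$, which we often omit, and we pass to subsequences without comment.

**Definition 5.** *Regular sequence. Let $X\subset\mathbb C^N$ be a connected open set, and let $\mathcal F\supset\mathbb C$ be a field of meromorphic functions on $X$. A sequence $(H_\nu)$ is regular over $\mathcal F$ if $H_\nu=\Phi(\theta_\nu,\cdot)$ on each compact subset of $X$ for large $\nu$. Here $\theta_\nu\to0$ in some $\mathbb C^k$, and $\Phi$ is holomorphic near $\{0\}\times X$, with all its Taylor coefficients in $\theta$ belonging to $\mathcal F$.*

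A regular sequence converges locally uniformly to $\Phi(0,\cdot)\in\mathcal F$. Convergent sequences of constants are regular, and so are sums and products of regular sequences. The reciprocal of a regular sequence is regular off the zeros of its limit. Its exponential is regular over the field obtained by adjoining the exponential of the limit.

The next lemma controls arbitrary cancellations. It is in the spirit of the preparation arguments of Denef and van den Dries (1988).

**Lemma 3.** *Let $H$ be a linear combination of finitely many regular sequences, with constant coefficients that depend arbitrarily on $\nu$. Along a subsequence, $H=\lambda_\nu H^\sharp$, where $\lambda_\nu\in\mathbb C$ and $H^\sharp$ is regular over the same field, with a limit $H^*\not\equiv0$.*

We call $H^*$ the *leading term* of $H$.

*Proof.* Dividing by the largest coefficient and passing to a subsequence, we may assume that $H=\Phi(\theta_\nu,\cdot)$ is regular. Fix $z_0\in X$. The Taylor coefficients of $\Phi(\theta,\cdot)$ at $z_0$ generate an ideal of germs at $\theta=0$, and this ideal is finitely generated. If it is zero, take $\lambda_\nu=0$ and $H^\sharp=1$.

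Otherwise, use principalization (Hironaka, 1964; Bierstone & Milman, 1997). It gives a proper holomorphic map $\pi$ from a manifold onto a neighborhood of $0$ such that the pullback of the ideal is locally generated by a monomial. Lift the points $\theta_\nu$. A subsequence of the lifts converges. In suitable coordinates $\theta'$ centered at its limit, the generator is $\theta'^\beta$. Write
$$\Phi(\pi(\theta'),z)=\sum_\alpha\Phi_\alpha(z)\,\theta'^\alpha.$$
Each $\Phi_\alpha$ is a finite linear combination of Taylor coefficients of $\Phi$ in $\theta$, so it lies in $\mathcal F$. Unless $\alpha\ge\beta$ componentwise, $\Phi_\alpha$ vanishes to infinite order at $z_0$, and hence on $X$. Since $\theta'^\beta$ generates the ideal, $\Phi_\beta\not\equiv0$. Divide by $\theta'^\beta$, and let $\lambda_\nu$ be the value of this monomial at the lift of $\theta_\nu$. ∎

**Lemma 4.** *Let $f$ be continuous on $|z|\le2$ and agree with no holomorphic function on a set of positive area. Let $E$ be a subset of the unit disc of positive area. Let $\mathcal H$ be a countable family of sequences $(H_\nu)$, each $H_\nu$ being holomorphic on some open subset of $\mathbb C$. Then there are points $a_\nu\in E$ with the following property.*

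*Suppose that $H\in\mathcal H$, $0<\rho_\nu\le1$, and $\lambda_\nu\ne0$. Suppose that, along a subsequence, one of*
$$H_\nu(a_\nu+\rho_\nu s)/\lambda_\nu,\qquad(H_\nu-f)(a_\nu+\rho_\nu s) \tag{A.5}$$
*is defined on a fixed neighborhood of $s=0$ and converges uniformly there to $h$. If $h(0)=0$, then $h$ vanishes near $0$.*

*Proof.* For an integer $q\ge1$, consider the functions $g(s)=k(s)-cf(a+\rho s)$ on the unit disc, where $k$ is holomorphic, $c\in\{0,1\}$, $|a|\le1$, and $0\le\rho\le1$. Let $\mathcal K_q$ consist of those with
$$|g|\le q,\qquad\max_{|s|\le1/10}|g|\ge1/q.$$
This family is compact for locally uniform convergence, and each member has a null zero set. For every $\gamma>0$ there is therefore an $\eta>0$ such that $\{|s|\le\frac12:|g(s)|<\eta\}$ has area at most $\gamma$ for all $g\in\mathcal K_q$.

Fix $H$, $q$, $\nu$, and one of the two forms in equation A.5. Call $a\in E$ *bad* if, for some $\rho$ and $\lambda$, the corresponding function $g_a$ centered at $a$ belongs to $\mathcal K_q$ and $|g_a(0)|<\eta/q^2$. By Vitali's covering lemma, the closed discs $D(a,\rho/10)$ of the bad points have a disjoint subfamily $D(a_i,\rho_i/10)$ such that each of them lies in some $D(a_i,\rho_i/2)$.

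For the first form, this inclusion gives $|\lambda|\le q^2|\lambda_i|$. For either form, it follows that $|g_{a_i}((a-a_i)/\rho_i)|<\eta$. The bad points thus have outer area at most $\gamma\sum_i\rho_i^2\le400\gamma$.

Choose $\gamma=\gamma(H,q)$, independently of $\nu$, so that these bounds sum to less than the area of $E$. Let $a_\nu\in E$ be bad for no choice of $H$, $q$, and form.

Suppose that $h(0)=0$ but $h$ does not vanish near $0$. After multiplying $\rho_\nu$ by a small constant, the functions A.5 lie in one $\mathcal K_q$ for large $\nu$, and their values at $0$ tend to $0$. Then $a_\nu$ is bad, a contradiction. ∎

**Proof of Theorem 5.** The plan is to replace the fastest-varying exponentials by free variables, repeatedly, until none is left.

Suppose that $f$ is not holomorphic, say $\partial f/\partial\bar z_1\ne0$ at an interior point. Pass to a subsequence with a fixed architecture that converges almost everywhere. By Fubini's theorem and an affine change of variable, we may assume that $n=1$, that $\partial f/\partial\bar z\ne0$ on $|z|\le2$, and that the MLPs converge almost everywhere there. By Egorov's theorem, they are defined and converge uniformly on a subset $E$ of the unit disc of positive area.

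The function $f$ agrees with no holomorphic function on a set of positive area, because the two differentials would coincide at a density point of that set.

*Programs.* Write $\mathbb C^\times=\mathbb C\setminus\{0\}$. A *program* of length $w$ with $r$ free variables $\tau\in(\mathbb C^\times)^r$ consists, for each $\nu$, of
$$P_j,Q_j\in\mathbb C[z,\tau_1^{\pm1},\dots,\tau_r^{\pm1},v_1,\dots,v_{j-1}],\qquad1\le j\le w+1,$$
with exponents bounded independently of $\nu$. Where the denominators are nonzero, it defines functions of $(z,\tau)$ by
$$\psi_j=P_j/Q_j,\qquad v_j=e^{\psi_j}.$$
Its output is $\psi_{w+1}$. For each activation function in the theorem, our sequence of MLPs is a program with $r=0$, defined wherever the MLPs are.

*Reductions.* Choose a nonempty set $J\subset\{1,\dots,w\}$, an integer $d\ge1$, and integers $m_{ji}$ for $j\notin J$, $i\in J$, $i<j$, with $m_{w+1,i}=0$. Introduce new free variables $t_i$, $i\in J$, and substitute
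$$v_i=t_i^d\quad(i\in J),\qquad v_j=\tilde v_j\prod_it_i^{m_{ji}}\quad(j\notin J).$$
This turns $P_j,Q_j$ into $\tilde P_j,\tilde Q_j$. The *reduced* program has length $w-|J|$. Its quotients are
$$\chi_j=\frac{\tilde P_j}{\tilde Q_j}-\sum_{i\in J,\,i<j}\frac{m_{ji}}d\,\frac{\tilde P_i}{\tilde Q_i}\qquad(j\notin J),$$
each written over the product of the denominators shown, and $\tilde v_j=e^{\chi_j}$.

Suppose that the old program is defined at $(z,\tau)$, and set $t_i=e^{\psi_i(z,\tau)/d}$. Induction on $j$ shows that the reduced program is defined at this point, with
$$\tilde Q_j=Q_j,\qquad\chi_j=\psi_j-\sum_i\frac{m_{ji}}d\,\psi_i. \tag{A.6}$$
Only countably many programs arise from the original one by repeated reduction. We call these, together with the original, its *descendants*.

*Laurent coefficients.* Fix a descendant, an index $\nu$, and exponents $\kappa_1,\dots,\kappa_{w+1}\in\mathbb Z^r$. Put $\Lambda_0(z)=\mathbb R^r$. Let $\Lambda_j(z)$ consist of those $u\in\Lambda_{j-1}(z)$ for which
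$$|Q_j\tau^{-\kappa_j}-\beta_j|<|\beta_j|\quad\text{on the torus }|\tau_i|=e^{u_i}, \tag{A.7}$$
where $\beta_j$ is the mean of $Q_j\tau^{-\kappa_j}$ over that torus. This condition is open in $(z,u)$. It holds whenever $|Q_j\tau^{-\kappa_j}/\mu-1|<1/3$ on the torus for some constant $\mu$.

Each $\Lambda_j(z)$ is convex, by an argument familiar from the theory of amoebas (Forsberg, Passare, & Tsikh, 2000). Indeed, if $\Lambda_{j-1}(z)$ is convex, then $Q_j(z,\cdot)$ is holomorphic on the connected Reinhardt domain over it. So $\beta_j$ does not depend on $u$, and the maximum of the left side of equation A.7 is a convex function of $u$.

It follows that the Laurent coefficients in $\tau$ of $Q_j$, taken over $\Lambda_{j-1}(z)$, are single-valued holomorphic functions of $z$ on an open set. The same is true over $\Lambda_j(z)$ for
$$\psi_j,\qquad\partial\psi_j/\partial z,\qquad\tau_i\,\partial\psi_j/\partial\tau_i. \tag{A.8}$$
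Let $\mathcal H$ be the countable family of all these coefficient sequences, for all descendants and all exponents. Fix points $a_\nu\in E$ by lemma 4.

*Flat programs.* Call a descendant *flat* if, along a subsequence, there are points $\tau_\nu$, a nonempty open set $V\subset(\mathbb C^\times)^r$, and constants $c_j=c_{j,\nu}$ with $c_{w+1}=f(a_\nu)$, such that the program is defined at $(a_\nu,\tau_\nu\zeta)$ for $\zeta\in V$ and
$$\psi_j(a_\nu,\tau_\nu\zeta)-c_j\to0\quad\text{uniformly on }V\qquad(1\le j\le w+1).$$
Products of vectors are taken componentwise. The original program is flat, with $V$ a single point. We show that every flat descendant has a shorter flat descendant. This is impossible, so the theorem will follow.

*Step 1: Moving to a torus.* Keep $z=a_\nu$, and work over the field $\mathbb C(\zeta)$, starting from $X_0=(\mathbb C^\times)^r$. Suppose that $\psi_i-c_i$ is regular with limit $0$ on a dense connected open set $X_{j-1}$ for all $i<j$. Then the $v_ie^{-c_i}$ are regular, so lemma 3 applies to $Q_j$ and to $P_j-c_jQ_j$. The constant factor of $Q_j$ is nonzero, since $Q_j\ne0$ on $V$.

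On $X_j=X_{j-1}\setminus\{Q_j^*=0\}$, we obtain $\psi_j-c_j=\lambda H^\sharp$ with $H^*\not\equiv0$. Flatness forces $\lambda\to0$, and the induction continues.

The $Q_j^*$ are rational functions. Take rationally independent numbers $\omega_i$ and a large $R$. On the torus $|\zeta_i|=R^{\omega_i}$, each of their numerators and denominators has one monomial that dominates the others by an arbitrarily large factor. In particular, this torus lies in $X_{w+1}$.

Rescale $\tau_\nu$ so that it becomes the unit torus $\mathbb T^r$. Then $\psi_j-c_j\to0$ near $\mathbb T^r$. On $\mathbb T^r$, suitable constant multiples of $Q_j$ converge to a function $q_j$ with
$$|q_j(\zeta)\zeta^{-\kappa_j}-1|<1/4 \tag{A.9}$$
for some $\kappa_j\in\mathbb Z^r$. We use these exponents from now on. For $r=0$, this step is trivial.

*Step 2: Passing to the fastest scale.* Let $1/\rho_\nu$ be the maximum of $1$ and of the numbers
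$$|\partial_z\psi_j(a_\nu,\tau_\nu\zeta)|,\qquad j\le w,\ \zeta\in\mathbb T^r.$$
We may assume that $a_\nu\to a^*$ and $\rho_\nu\to\rho^*$. Write $z=a_\nu+\rho_\nu s$ and $\tau=\tau_\nu\zeta$. Let $X$ be the product of a disc about $s=0$ and a polyannulus about $\mathbb T^r$. We shrink $X$ finitely many times.

We claim, by induction on $j\le w$, that the following hold on $X$:

1. The leading term of $Q_j$ has no zeros.
2. The vector $\log|\tau_\nu|$ lies in $\Lambda_j(a_\nu+\rho_\nu s)$ for large $\nu$.
3. The sequence $\psi_j-c_j$ is regular over $\mathbb C(s,\zeta,e^{\varphi_1},\dots,e^{\varphi_{j-1}})$, with a limit $\varphi_j(s)$ independent of $\zeta$.

The tool is the following observation. Let $H$ be $Q_j$ or, once assertion 2 is known for $j$, one of the functions A.8. Suppose that $H=\lambda H^\sharp$ as in lemma 3, with $\lambda\ne0$. Some Laurent coefficient of $H^*$ is a nonzero function of $s$. It is a limit of the first form in equation A.5, so it does not vanish at $s=0$. Hence
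$$H^*(0,\cdot)\not\equiv0\quad\text{on }\mathbb T^r. \tag{A.10}$$
In particular, if constant multiples of $H$ are bounded on $\{0\}\times\mathbb T^r$, they are locally bounded on $X$. If they tend to $0$ there, they tend to $0$ on $X$. Both statements are trivial when $\lambda=0$.

By the induction hypothesis, lemma 3 applies to $Q_j$. By equation A.10, its leading term at $s=0$ is a nonzero multiple of $q_j$. Equation A.9 and continuity now give assertions 1 and 2.

Lemma 3 then gives $\psi_j-c_j=\lambda H^\sharp$. Derivatives of regular sequences are regular over the field of all meromorphic functions, so the observation applies to the derivatives of $\psi_j$. On $\{0\}\times\mathbb T^r$ we have $|\partial_s\psi_j|\le1$ and $\partial_\zeta\psi_j\to0$. Thus $\partial_s\psi_j$ is locally bounded on $X$, and $\partial_\zeta\psi_j\to0$ on $X$. It follows that $\psi_j-c_j$ is locally bounded, so $\lambda$ converges along a subsequence. This proves assertion 3.

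We have $\varphi_j(0)=0$. Fixing a generic value of $\zeta$ shows that
$$\varphi_j\in\mathbb C(s,e^{\varphi_1},\dots,e^{\varphi_{j-1}}). \tag{A.11}$$

Assertions 1 and 2 hold for $j=w+1$ by the same argument. On $\{0\}\times\mathbb T^r$, the output $\psi_{w+1}$ is bounded and its $\zeta$-derivatives tend to $0$. By the observation, it converges on $X$ to a holomorphic function $G(s)$, with $G(0)=f(a^*)$.

Apply lemma 4, in its second form, to the constant Laurent coefficient of $\psi_{w+1}$. It gives
$$G(s)=f(a^*+\rho^*s)\quad\text{near }s=0.$$
Since $f$ is nowhere holomorphic, $\rho^*=0$. Thus $\psi_{w+1}-c_{w+1}\to0$ on $X$, and we put $\varphi_{w+1}=0$. By the definition of $\rho_\nu$, we must have $w\ge1$ and $\max_j|\varphi_j'(0)|=1$.

*Step 3: Freeing the fastest exponentials.* Let $J$ be the set of those $j$ for which $\varphi_j$ is not a rational linear combination of its predecessors. It is nonempty. For $j\notin J$, write
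$$\varphi_j=\sum_{i\in J,\,i<j}\frac{m_{ji}}d\,\varphi_i,$$
and form the corresponding reduced program.

The theorem of Ax (1971) states that if $y_1,\dots,y_k\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$ and $k\ge1$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$. Apply it to the $\varphi_i$ with $i\in J$. By equation A.11, the resulting field is contained in $\mathbb C(s,e^{\varphi_i/d}:i\in J)$. These $|J|+1$ generators are therefore algebraically independent.

Write $t_i=e^{c_i/d}\xi_i$. The maps
$$\Gamma_\nu(s,\zeta)=\bigl(s,\zeta,(e^{(\psi_i-c_i)/d})_{i\in J}\bigr)$$
converge to $\Gamma(s,\zeta)=(s,\zeta,(e^{\varphi_i(s)/d})_{i\in J})$. By algebraic independence, no nonzero rational function of $(s,\zeta,\xi)$ vanishes identically along $\Gamma$.

Work over $\mathbb C(s,\zeta,\xi)$ on a small polydisc $Y$ about $\Gamma(0,\mathbf 1)=(0,\mathbf 1,\mathbf 1)$. Put $\tilde c_j=c_j-\sum_im_{ji}c_i/d$. We show, by induction on $j\notin J$, that $\chi_j-\tilde c_j$ is regular on $Y$ with limit $0$.

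By the induction hypothesis, lemma 3 applies to the denominator of $\chi_j$. Its leading term does not vanish identically along $\Gamma$. By equation A.6, this denominator composed with $\Gamma_\nu$ is a product of old denominators. Its leading term composed with $\Gamma$ is thus a nonzero multiple of the product of their leading terms. By assertion 1, it is nonzero at $(0,\mathbf 1)$.

After shrinking $Y$, we may therefore divide, and lemma 3 gives $\chi_j-\tilde c_j=\lambda H^\sharp$. Composed with $\Gamma_\nu$, the left side tends to
$$\varphi_j-\sum_i\frac{m_{ji}}d\,\varphi_i=0,$$
whereas $H^*\circ\Gamma\not\equiv0$. Hence $\lambda\to0$, which completes the induction.

Finally, $\tilde c_{w+1}=f(a_\nu)$. Restricting to $Y\cap\{s=0\}$ shows that the reduced program is flat. It is shorter than the one we started with, and this is the required contradiction. ∎
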